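# Sharp Thresholds for Averaging Lagrange Multipliers in Distributed Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ observations are split over $K$ machines, the simplest way to evaluate an empirical log-likelihood ratio is to average the local Lagrange multipliers. This method has been set aside on the ground that it loses the chi-squared limit once $K$ diverges. We determine when it does so for the mean of i.i.d. vectors of fixed dimension with finite nonsingular covariance, assuming $n=N/K\to\infty$ and $\log K=o(n)$. With five moments, the limit holds for $K=o(N^{3/4})$, well beyond the usual $N^{1/2}$ barrier for averaging. This rate is exact unless an explicit vector of moments vanishes. At the critical rate, the limit is a chi-squared variable minus an explicit constant. With $\beta\in[2,5)$ moments, the chi-squared limit holds for $K=O(N^{1-1/(\beta-1)})$, and no larger order is valid for all such laws. These results rest on an expansion of the bias of the multiplier that covers every finite-variance law in this setting. We also show that a single gradient-corrected round, started from zero, gives the chi-squared limit throughout the setting.

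**Keywords:** divide-and-conquer, heavy tails, higher-order bias, one-shot averaging, Wilks' theorem

## 1 Introduction

Empirical likelihood (EL) provides likelihood ratio tests without a parametric model (Owen, 1990, 2001). For a mean, finite variance suffices for Wilks' theorem, which says that the log-likelihood ratio statistic has a chi-squared limit. The statistic depends on a Lagrange multiplier, which solves a convex problem involving every observation.

Suppose that $N$ observations are held by $K$ machines, with $n=N/K$ on each. The basic distributed strategy is to solve the local problems and average their solutions. Averaging reduces variance but leaves bias unchanged. A smooth M-estimator typically has bias of order $n^{-1}$, so averaging matches the pooled estimator only for $K=o(N^{1/2})$ (Zhang et al., 2013; Liu and Ihler, 2014; Rosenblatt and Nadler, 2016). More machines can be used after an explicit bias correction (Zhang et al., 2013), or after correcting the local objectives with the global gradient (Shamir et al., 2014; Jordan et al., 2019; Fan et al., 2023). Versions of EL for split data include those of Jaeger and Lazar (2020), Ma et al. (2022) and Zhou et al. (2023).

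Our starting point is Wang, Du and Sheng (2024). They state that the average of the local multipliers does not give a chi-squared limit when $K$ diverges, and they develop a gradient-corrected algorithm in its place. Their theorem assumes $\beta\ge4$ moments, $K=O(N^{1-2/\beta})$, and at least $\lfloor\log K/\log n\rfloor+1$ rounds. Lv (2026) likewise turns to a multi-round algorithm for rank regression, noting that averaging may fail without restrictions on $K$. Neither paper locates the point of failure. We therefore ask: **how many local Lagrange multipliers can be averaged before Wilks' theorem fails?**

For i.i.d. data of fixed dimension with nonsingular covariance, and with $n\to\infty$ and $\log K=o(n)$, the answer is as follows.

| Assumption | Plain averaging gives the chi-squared limit for | Sharpness |
|---|---|---|
| $\beta$ moments, $2\le\beta<5$ | $K=O(N^{1-1/(\beta-1)})$ | sharp over this class of laws |
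| five moments | $K=o(N^{3/4})$ | sharp for each law with $b\ne0$ |
| central symmetry, two moments | all $K$ in the stated range | no threshold in this range |

The vector $b$ is explicit. In one dimension, $b=-(m_5-2m_3m_4+m_3^3)$, where the $m_k$ are the standardized moments.

Thus, for $4\le\beta<8$, plain averaging is valid on a strictly larger range than the one established for the multi-round algorithm of Wang, Du and Sheng (2024). With four moments, it allows $K=O(N^{2/3})$, against $O(N^{1/2})$. We also strengthen the guarantee for their algorithm. Started from zero, it needs only one round and two moments whenever $\log K=o(n)$.

That EL avoids a skewness bias of order $n^{-1}$ is known from the expansions of Newey and Smith (2004); see also Oryshchenko and Smith (2018). It can also be anticipated by viewing the multiplier as a maximum likelihood estimator (Mykland, 1995) in mixture coordinates (Amari, 1985). This cancellation alone does not give the thresholds. Our main technical contribution is to identify the bias that remains, both with five moments and with heavier tails. In the second case, the bias comes from a single large observation, much as in the leading-term approach to the central limit theorem of Hall (1982).

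Section 2 studies the averaged multiplier, and Section 3 treats the gradient correction. Section 4 evaluates the constants in examples, and Section 5 discusses scope. The proofs are in Appendix A.

## 2 Distributed Empirical Likelihood Without Gradient Correction

Let $X_{i,j}\in\mathbb R^d$ be observation $j=1,\dots,n$ on machine $i=1,\dots,K$. We work under the following condition.

**Condition A.** The $X_{i,j}$ are i.i.d. from a fixed law with mean $\mu_0$ and finite positive definite covariance $\Sigma$. Moreover, $n\to\infty$ and $K=K_n$ satisfies $\log K=o(n)$.

All statistics are evaluated at $\mu_0$. They are invariant under nonsingular linear transformations, so we may work with $Y_{i,j}=\Sigma^{-1/2}(X_{i,j}-\mu_0)$. Computing them does not require $\Sigma$. Write $Y$ for a generic copy, $\bar Y_i$ for the mean on machine $i$, and $\bar Y$ for the overall mean. The norm $\|\cdot\|$ is Euclidean, also for matrices and tensors, and $t_\pm=\max(\pm t,0)$.

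With the convention $\log t=-\infty$ for $t\le0$, define
$$
g_i(\lambda)=-\frac1n\sum_{j=1}^n\log(1+\lambda^\top Y_{i,j}),\qquad g(\lambda)=\frac1K\sum_{i=1}^Kg_i(\lambda).
$$
The pooled multiplier is $\hat\lambda^*=\arg\min g$, and the pooled statistic is $\ell=-2Ng(\hat\lambda^*)$.

> **Algorithm 1** (Averaging the local multipliers)
> 1. Machine $i$ sends $\hat\lambda_i=\arg\min g_i$ to the central machine.
> 2. The central machine broadcasts $\bar\lambda=K^{-1}\sum_i\hat\lambda_i$.
> 3. Machine $i$ returns $g_i(\bar\lambda)$.
>
> **Output:** $\ell_{AV}=-2Ng(\bar\lambda)$.

Set $\ell_{AV}=-\infty$ if some local minimizer does not exist. The first lemma makes this event negligible and bounds the multipliers without using the largest observation.

**Lemma 1.** *Under Condition A, there are constants $\gamma,c,C>0$ with the following properties.*

*(a) The event*
$$
G_i=\Big\{\min_{\|\theta\|=1}\frac1n\sum_{j=1}^n(\theta^\top Y_{i,j})_-^2\ge\gamma\Big\}
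$$
*satisfies $\Pr(G_i^c)\le Ce^{-cn}$. The bound also holds if the last summand is deleted.*

*(b) On $G_i$, for every $v\in\mathbb R^d$, the function $g_i(\lambda)+(\bar Y_i-v)^\top\lambda$ has a unique minimizer. It satisfies*
$$
\frac1n\sum_{j=1}^n\frac{Y_{i,j}Y_{i,j}^\top\lambda}{1+\lambda^\top Y_{i,j}}=v,\qquad \|\lambda\|\le\min\{\|v\|/\gamma,\ \gamma^{-1/2}\}.\tag{1}
$$

The choice $v=\bar Y_i$ gives $\hat\lambda_i$. We define its bias by
$$
b_n=\mathrm E(\hat\lambda_1 1_{G_1}).
$$

**Theorem 2.** *Under Condition A, $\bar\lambda-\hat\lambda^*=b_n+o_p(N^{-1/2})$. Moreover:*

*(a) if $N\|b_n\|^2\to\nu<\infty$, then $\ell_{AV}=\ell-\nu+o_p(1)\xrightarrow{d}\chi^2_d-\nu$;*

*(b) if $N\|b_n\|^2\to\infty$, then $\ell_{AV}\xrightarrow{p}-\infty$.*

*Both statements hold along subsequences. In particular, $\ell_{AV}\xrightarrow{d}\chi_d^2$ if and only if $N\|b_n\|^2\to0$.*

Convergence in probability transfers to contiguous alternatives. When $N\|b_n\|^2\to0$, the statistics $\ell_{AV}$ and $\ell$ are therefore also equivalent under such alternatives. In case (b), both the size and the power against contiguous alternatives tend to zero.

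It remains to find $b_n$. When third moments exist, put
$$
M(y)=\mathrm E\{YY^\top(Y^\top y)\},\qquad R(y)=yy^\top-I_d-M(y).\tag{2}
$$
The matrix $R=R(Y)$ is the residual of $YY^\top$ after linear regression on $1$ and $Y$.

The local EL weights $p_j=\{n(1+\hat\lambda_i^\top Y_{i,j})\}^{-1}$ satisfy $\sum_jp_j=1$ and $\sum_jp_jY_{i,j}=0$. Hence $\bar Y_i=\sum_jp_jY_{i,j}Y_{i,j}^\top\hat\lambda_i$. Since $M$ is linear, this gives the exact identity
$$
\hat\lambda_i=\bar Y_i-\sum_{j=1}^np_jR(Y_{i,j})\,\hat\lambda_i.\tag{3}
$$
To first order, the last term is a product of the sample means of $R$ and $Y$. These are uncorrelated, which explains the absence of a bias of order $n^{-1}$.

To describe the effect of heavy tails, let $\zeta\sim\mathcal N(0,1)$ and define
$$
f(t)=\frac{\sqrt{t^2+4}-t}{2},\qquad h(s)=\mathrm E\,\frac{f(\zeta+1/s)^4}{1+f(\zeta+1/s)^2}\quad(s>0),\qquad h(0)=0.
$$
The function $h$ depends on neither the law nor the dimension. It lies between positive multiples of $\min(1,s^4)$. Finally, let
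$$
\rho_n=\mathrm E\big[\|Y\|\min\{1,\|Y\|^4/n^2\}\big].
$$

**Theorem 3.** *Under Condition A, $\|b_n\|=O(\rho_n)$. More precisely:*

*(a) if $\mathrm E\|Y\|^5<\infty$, then*
$$
b_n=n^{-2}b+o(n^{-2}),\qquad\text{where } b=-\mathrm E(R^2Y);
$$

*(b) if $\mathrm E\|Y\|^5=\infty$, then*
$$
b_n=-\mathrm E\big\{Yh(\|Y\|/\sqrt n)\big\}+o(\rho_n).
$$

Theorems 2 and 3 together give the thresholds.

**Theorem 4.** *Assume Condition A.*

*(a) Let $\mathrm E\|Y\|^5<\infty$ and $K/n^3\to\kappa$. If $\kappa<\infty$, then*
$$
\ell_{AV}\xrightarrow{d}\chi_d^2-\kappa\|b\|^2.
$$
*If $\kappa=\infty$ and $b\ne0$, then $\ell_{AV}\xrightarrow{p}-\infty$.*

*(b) Let $2\le\beta<5$. If $\mathrm E\|Y\|^\beta<\infty$ and $K=O(n^{\beta-2})$, then $\ell_{AV}\xrightarrow{d}\chi^2_d$.*

*(c) Let $2\le\beta<5$, and suppose that $K_n/n^{\beta-2}$ is unbounded. In every dimension, there is a law with $\mathrm E\|Y\|^\beta<\infty$ for which $\ell_{AV}\xrightarrow{p}-\infty$ along a subsequence.*

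*(d) Let $d=1$ and $2<\alpha<5$. Suppose that $t^\alpha\Pr(\pm Y>t)\to c_\pm\in[0,\infty)$ as $t\to\infty$, with $c_+\ne c_-$, and that $K/n^{\alpha-2}\to\kappa$. If $\kappa<\infty$, then*
$$
\ell_{AV}\xrightarrow{d}\chi_1^2-\kappa(c_+-c_-)^2I_\alpha^2,\qquad I_\alpha=\alpha\int_0^\infty h(s)s^{-\alpha}\,ds\in(0,\infty).
$$
*If $\kappa=\infty$, then $\ell_{AV}\xrightarrow{p}-\infty$.*

Since $N=nK$, the conditions $K=o(n^3)$ and $K=O(n^{\beta-2})$ are the same as $K=o(N^{3/4})$ and $K=O(N^{1-1/(\beta-1)})$.

Two classes of laws give the chi-squared limit throughout Condition A.

- If $Y$ and $-Y$ have the same law, then $b_n=0$. Indeed, changing all signs preserves $G_1$ and reverses $\hat\lambda_1$.
- If $Y$ takes only $d+1$ values, every function on its support is affine, so $R=0$. Then (3) gives $b_n=-\mathrm E(\bar Y_11_{G_1^c})=O(e^{-cn})$.

## 3 Distributed Empirical Likelihood With Gradient Correction

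Beyond the thresholds, some correction is needed. One round of the algorithm of Wang, Du and Sheng (2024), started from zero, computes
$$
\tilde\lambda_i=\arg\min_\lambda\big\{g_i(\lambda)+[\nabla g(0)-\nabla g_i(0)]^\top\lambda\big\},\qquad\tilde\lambda=\frac1K\sum_{i=1}^K\tilde\lambda_i.
$$
The resulting statistic is $\ell_{DEL}=-2Ng(\tilde\lambda)$.

**Theorem 5.** *Under Condition A, $\|\tilde\lambda-\hat\lambda^*\|=o_p(N^{-1/2})$ and $\ell_{DEL}=\ell+o_p(1)\xrightarrow{d}\chi_d^2$.*

The closest result in this range of $K$ is that of Lv (2026). It concerns bounded pseudo-values on possibly heterogeneous machines, and its chi-squared limit uses order $\log N$ rounds. That paper also remarks that the contraction factor tends to zero for homogeneous machines. Theorem 5 covers unbounded data with only a finite variance. Lemma 1 removes the need for the local Hessians to be uniformly close.

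## 4 Examples

For $d=1$, write $m_k=\mathrm EY^k$. Then $R=Y^2-m_3Y-1$, and
$$
b=-(m_5-2m_3m_4+m_3^3).
$$
The exponential law has $(m_3,m_4,m_5)=(2,9,44)$, so $b=-16$. Under Condition A, averaging is then valid if and only if $K=o(N^{3/4})$, and the critical limit is $\chi_1^2-256\kappa$.

Wang, Du and Sheng (2024) simulate two designs. The first is multivariate normal, so $b_n=0$. The second is a nonsingular linear image of $d$ independent exponential variables. By invariance, we may take the coordinates of $Y$ to be independent standardized exponentials. Then $R_{kk}=Y_k^2-2Y_k-1$ and $R_{kl}=Y_kY_l$ for $k\ne l$.

In $\sum_{l,m}\mathrm E(R_{kl}R_{lm}Y_m)$, the term $l=m=k$ equals $16$, each term with $m=k\ne l$ equals $2$, and all others vanish. Therefore
$$
\|b\|^2=d(2d+14)^2.
$$
For their values $d=15$ and $N=200{,}000$, the shift $K\|b\|^2/n^3$ is $0.014$ at $K=250$ and $0.093$ at $K=400$. It grows to $3.63$ at $K=1000$. These numbers evaluate the limit formula and do not include its finite-sample error.

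## 5 Discussions

Under Condition A, Wilks' theorem needs no gradient-corrected round when $N\|b_n\|^2\to0$, and one round otherwise. With five moments, $\|b\|$ can be estimated consistently from the sample moments on a single machine.

The results apply to estimating equations at a fully specified parameter, with the estimating function in place of $X-\mu_0$. They also apply after screening for Byzantine failures, provided that the screening recovers a nonrandom set of correctly operating machines with probability tending to one. Those machines must satisfy Condition A, and $K$ is then their number.

For laws with five moments and $b=0$, we obtain validity for $K=O(n^3)$, but we do not find the exact threshold in general. We make no claim about fixed alternatives, growing dimension or bounded local sample size.

## Appendix A. Proof of the Main Results

### A.1 Preliminary Results

We use the following facts from Owen (2001, Theorem 3.2 and Section 11.2). Consider $m$ i.i.d. vectors with mean zero and identity covariance, with sample mean $\bar Y$. Their largest norm is $o_p(\sqrt m)$. The multiplier exists with probability tending to one and equals $\bar Y+o_p(m^{-1/2})$. The EL statistic equals $m\|\bar Y\|^2+o_p(1)$.

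When discussing one machine, we drop the index $i$ and write
$$
\xi_j=Y_j/\sqrt n,\qquad Z=\sum_{j=1}^n\xi_j,\qquad u=\sqrt n\,\hat\lambda.
$$

**Lemma 6.** *The function $h$ is continuous and increasing, and $h(s)/s^4\to1$ as $s\downarrow0$. For $s>0$, we have $0<h(s)<1$ and*
$$
\mathrm Ef(\zeta+1/s)=s\{1-h(s)\}.\tag{4}
$$

**Proof.** We have $f>0$, $tf(t)=1-f(t)^2$ and $f'=-f^2/(1+f^2)$. Evaluate these at $t=\zeta+1/s$. Gaussian integration by parts gives
$$
s^{-1}\mathrm Ef=1-\mathrm Ef^2-\mathrm E(\zeta f)=1-\mathrm Ef^2-\mathrm Ef'=1-h(s).
$$
This proves (4) and $h<1$. Positivity is clear. Monotonicity holds because $f$ is decreasing. Continuity follows from the bound $f(\zeta+1/s)\le f(\zeta)\le1+|\zeta|$.

As $s\downarrow0$, the ratio $f(\zeta+1/s)/s$ tends to $1$, and it is at most $2$ on $\{\zeta\ge-1/(2s)\}$. The complementary Gaussian tail contributes $o(s^4)$ to $h(s)$. Dominated convergence completes the proof. ∎

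The next lemma treats observations of size at most $\sqrt n$. Their law may depend on $n$.

**Lemma 7.** *Let $Y_1,\dots,Y_n$ be i.i.d. with $\|Y\|\le\sqrt n$ and $\mathrm EYY^\top=I_d$. Suppose that $a=\sqrt n\,\mathrm EY$ has norm at most $1$. Define $R$ by (2), and set $\delta^4=n^{-2}\mathrm E\|Y\|^6$. Let $G$ be an event on which the multiplier exists and $\|u\|\le\Gamma\|Z\|$. Then*
$$
\big\|\mathrm E(u1_G)-a+n^{-3/2}\mathrm E(R^2Y)\big\|\le C\big\{\delta^4+\delta\|a\|+\Pr(G^c)^{1/2}\big\},
$$
*where $C$ depends only on $d$ and $\Gamma$.*

**Proof.** *Step 1: a polynomial approximation.* Put $r_j=R(Y_j)/n$, and define the multilinear maps
$$
T_k[v_0,\dots,v_k]=\sum_jr_jv_0\prod_{l=1}^k(\xi_j^\top v_l),\qquad k=0,1,2,3.
$$
Identity (3) is algebraic and does not need $\mathrm EY=0$. It reads $u=Z-\sum_jr_ju/(1+u^\top\xi_j)$. Hence, on $G$,
$$
u=F(u)-\sum_j\frac{r_ju\,(u^\top\xi_j)^4}{1+u^\top\xi_j},\tag{5}
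$$
where $F(v)=Z-T_0v+T_1[v,v]-T_2[v,v,v]+T_3[v,v,v,v]$.

Let $D_4=\sum_j\|r_j\|\|\xi_j\|^2$ and $D_6=\sum_j(\|r_j\|\|\xi_j\|^4+\|\xi_j\|^6)$. Give $\xi$ degree 1 and $r$ degree 2. The sums then have the degrees below, and we assign them the weights shown. Both quantities add over products.

| | $Z$ | $T_0$ | $T_1$ | $T_2$ | $T_3$ | $D_4$ | $D_6$ |
|---|---|---|---|---|---|---|---|
| degree | 1 | 2 | 3 | 4 | 5 | 4 | 6 |
| weight | 0 | 1 | 2 | 2 | 3 | 2 | 4 |

Solving $v=F(v)$ through weight 3 gives $U=u_0+u_1+u_2+u_3$, where
$$
\begin{aligned}
u_0&=Z,\qquad u_1=-T_0Z,\qquad u_2=T_0^2Z+T_1[Z,Z]-T_2[Z,Z,Z],\\
u_3&=-T_0u_2+T_1[u_1,Z]+T_1[Z,u_1]-T_2[u_1,Z,Z]-2T_2[Z,Z,u_1]+T_3[Z,Z,Z,Z].
\end{aligned}
$$

*Step 2: moment bounds.* We have $n\mathrm E\|\xi\|^2=d$, $n\mathrm E\|\xi\|^6=\delta^4$ and $n^{-1/2}\le\delta\le d^{1/4}$. Hölder's inequality and $\|\xi\|\le1$ give
$$
n\mathrm E\|\xi\|^p\le C\delta^{\min(p-2,4)}\quad(p\ge2),\qquad n\mathrm E\|\xi\|^p\le Cn^{1-p/2}\quad(p=0,1).
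$$
By (2), $\|r\|\le C(\|\xi\|^2+\delta\|\xi\|+n^{-1})$. Treating these three terms separately yields
$$
n\mathrm E(\|r\|^k\|\xi\|^l)\le C\delta^{\min(2k+l-2,\,4)}\qquad(k+l\ge2).\tag{6}
$$
Also, $\mathrm ER=-M(\mathrm EY)$ and $\mathrm E(R\otimes Y)=-I_d\otimes\mathrm EY$. Thus
$$
n\mathrm E\xi=a,\qquad\|n\mathrm Er\|\le C\delta\|a\|,\qquad\|n\mathrm E(r\otimes\xi)\|\le C\delta^2\|a\|.\tag{7}
$$

Grouping equal indices gives, for scalar functions $\phi_s$,
$$
\mathrm E\prod_s\sum_j\phi_s(Y_j)=\sum_{\mathcal P}\frac{n(n-1)\cdots(n-|\mathcal P|+1)}{n^{|\mathcal P|}}\prod_{B\in\mathcal P}n\mathrm E\prod_{s\in B}\phi_s(Y),\tag{8}
$$
where $\mathcal P$ ranges over the partitions of the factors into blocks. Apply (8) to monomials in the entries of the seven sums above.

Each factor has weight at most its degree minus one. A block with two or more factors therefore has weight $w$ at most its degree minus two, and by (6) it contributes $O(\delta^{\min(w,4)})$. By (6) and (7), the same bound holds for singleton blocks. Consequently,
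$$
\text{a monomial of weight } w \text{ has expectation } O(\delta^{\min(w,4)}).\tag{9}
$$

*Step 3: the remainder.* Put
$$
\eta^4=\|T_0\|^4+\|T_1\|^2+D_4^2+D_6,\qquad H=(1+\Gamma)(1+\|Z\|).
$$
Then $\|T_0\|\le\eta$, $\|T_1\|\le\eta^2$, $\|T_2\|\le\eta^2$ and $\|T_3\|\le(D_4D_6)^{1/2}\le\eta^3$. We claim that
$$
\|u-U\|\le C\eta^4H^q\quad\text{on }G,\tag{10}
$$
where $q$ denotes an absolute constant that may increase from line to line.

If $\eta H^2>1/4$, then $\|u\|+\|U\|\le C(1+\eta^3)H^4\le C\eta^4H^{12}$, which proves (10).

Otherwise, $\max_j|u^\top\xi_j|\le HD_6^{1/6}\le(\eta H^2)^{2/3}<1/2$. So (5) gives $\|u-F(u)\|\le2\eta^4H^5$. Let $U_{-1}=0$ and $U_k=u_0+\dots+u_k$. These vectors and $u$ lie in a ball of radius $CH^4$, on which $F$ has Lipschitz constant at most $C\eta H^q$. By construction, $F(U_{k-1})-U_k$ contains only terms of weight at least $k+1$. Hence
$$
\|u-U_k\|\le C\eta H^q\|u-U_{k-1}\|+C\eta^{k+1}H^q,\qquad k=0,1,2,3,
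$$
and (10) follows by induction.

By (9), $\mathrm E(\eta^4H^q)\le C\delta^4$ and $\mathrm E\|U\|^2\le C$. Therefore
$$
\|\mathrm E(u1_G)-\mathrm EU\|\le C\{\delta^4+\Pr(G^c)^{1/2}\}.\tag{11}
$$

*Step 4: the mean of $U$.* We have $\mathrm EZ=a$. Apply (8) to the other terms of $U$, each of which has positive weight and odd degree. A partition containing one of the blocks $\{Z\}$, $\{T_0\}$, $\{T_1\}$ or $\{T_0,Z\}$ contributes $O(\delta\|a\|)$, by (7) and the block bounds of Step 2.

In any other partition, every block has degree at least 2, and every block containing some $T_k$ has degree at least 4. The number $e=\sum_B(\deg B-2)$ is therefore odd and at least 3. By (6), the partition contributes $O(\delta^{\min(e,4)})$. So only $e=3$ matters, and replacing the prefactor in (8) by one costs $O(\delta^3/n)=O(\delta^4)$.

When $e=3$, all factors $T_k$ lie in a single block. Either this block has degree 5 and the remaining $Z$'s are paired, or it has degree 4 and the remaining $Z$'s form one triple and otherwise pairs. A pair contributes $I_d$. Write
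$$
A_1=\mathrm E(R^2Y),\qquad A_2=\mathrm E(\|Y\|^2RY),\qquad A_3=\mathrm E\{R\,M(Y)Y\}.
$$
The complete list of contributions is as follows.

| Term of $U$ | Partitions with $e=3$ | Contribution times $n^{3/2}$ |
|---|---|---|
| $T_0^2Z$ | $\{T_0,T_0,Z\}$ | $A_1$ |
| $T_1[Z,Z]$ | $\{T_1,Z,Z\}$ | $A_2$ |
| $-T_2[Z,Z,Z]$ | $\{T_2,Z\}\{Z,Z\}$, three ways | $-3A_2$ |
| $-T_2[Z,Z,Z]$ | $\{T_2\}\{Z,Z,Z\}$ | $-A_3$ |
| $-T_0T_1[Z,Z]-T_1[T_0Z,Z]-T_1[Z,T_0Z]$ | $\{T_0,T_1\}\{Z,Z\}$ | $-3A_1$ |
| $T_3[Z,Z,Z,Z]$ | $\{T_3\}\{Z,Z\}\{Z,Z\}$, three ways | $3A_2$ |

The sum is $A_2-A_3-2A_1$. Substituting $YY^\top=I_d+M(Y)+R$ in $A_2=\mathrm E(RYY^\top Y)$ gives $A_2=\mathrm E(RY)+A_3+A_1$. Since $\mathrm E(RY)=-a/\sqrt n$, we obtain
$$
\mathrm EU=a-n^{-3/2}A_1+O(\delta^4+\delta\|a\|).
$$
Together with (11), this proves the lemma. ∎

The last lemma treats one observation of arbitrary size. It uses Lemma 1, whose proof does not depend on this subsection.

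**Lemma 8.** *Assume Condition A. Let $E_n$ be events determined by $\xi_1,\dots,\xi_{n-1}$, with $\Pr(E_n)\to1$. Then*
$$
\sup_{x\ne0}\big\|\mathrm E(u1_{G_1}1_{E_n}\mid\xi_n=x)-x\{1-h(\|x\|)\}\big\|\to0.
$$

**Proof.** Let $G'\subset G_1$ be the event of Lemma 1(a) with the last summand deleted, and let $Z'=\sum_{j<n}\xi_j$. By (1), the set $G_1\setminus G'$ contributes $O(\sqrt ne^{-cn})$, uniformly in $x$. On $G'$, the equation for the multiplier is
$$
\sum_{j<n}\frac{\xi_j\xi_j^\top u}{1+u^\top\xi_j}-\frac{x}{1+u^\top x}=Z'.\tag{12}
$$
Take the inner product with $u$. All denominators are positive, and those with $u^\top\xi_j\le0$ are at most one. Hence $\gamma\|u\|^2\le u^\top Z'+1$, so $\|u\|\le C(1+\|Z'\|)$ for every $x$.

We have $\max_{j<n}\|\xi_j\|=o_p(1)$ and $\sum_{j<n}\xi_j\xi_j^\top\xrightarrow{p}I_d$. The sum in (12) therefore equals $u+o_p(1)$, uniformly in $x$.

Write $x=s\theta$ with $s>0$ and $\|\theta\|=1$. The unique solution of $v-x/(1+v^\top x)=z$ with $1+v^\top x>0$ is
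$$
J_x(z)=z+f(\theta^\top z+1/s)\,\theta.
$$
This map is 1-Lipschitz because $-1<f'<0$, and $\|J_x(0)\|\le1$. Thus
$$
\sup_x\|u1_{G'}1_{E_n}-J_x(Z')\|\xrightarrow{p}0.
$$
The left side is at most $C(1+\|Z'\|)$, which is bounded in $L^2$. The convergence therefore holds in $L^1$.

Finally, $Z'$ converges weakly to $\mathcal N(0,I_d)$ with bounded second moments, and hence also in Wasserstein-1 distance. So $\mathrm EJ_x(Z')\to\theta\,\mathrm Ef(\zeta+1/s)$ uniformly in $x$. Now apply (4). ∎

### A.2 Proof of Lemma 1

(a) The function $\theta\mapsto\mathrm E(\theta^\top Y)_-^2$ is continuous on the unit sphere. It is positive because $\theta^\top Y$ has mean zero and variance one. By Dini's theorem, there are $A,\gamma>0$ such that
$$
\mathrm E\big[(\theta^\top Y)_-^21\{\|Y\|\le A\}\big]\ge4\gamma\qquad\text{whenever }\|\theta\|=1.
$$
The integrand is bounded by $A^2$ and is $2A^2$-Lipschitz in $\theta$. Apply Hoeffding's inequality on a finite $\gamma/(2A^2)$-net of the sphere. Except with probability $Ce^{-cn}$, the average over $n-1$ observations is at least $3\gamma$ on the net, and so at least $2\gamma$ everywhere. Since $(n-1)/n\ge1/2$ for $n\ge2$, both claims follow.

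(b) On $G_i$, every unit vector $\theta$ has $\theta^\top Y_{i,j}\le-\sqrt\gamma$ for some $j$. The domain of $g_i$ thus lies in the ball of radius $\gamma^{-1/2}$. The objective is strictly convex there and tends to infinity at the boundary, so it has a unique minimizer. The stationarity equation is the identity in (1). Taking its inner product with $\lambda$, and keeping the terms with $\lambda^\top Y_{i,j}<0$, gives
$$
\lambda^\top v\ge\frac1n\sum_j(\lambda^\top Y_{i,j})_-^2\ge\gamma\|\lambda\|^2.
$$
Hence $\|\lambda\|\le\|v\|/\gamma$. ∎

### A.3 Proof of Theorem 2

All the $G_i$ hold with probability at least $1-CKe^{-cn}\to1$. The vectors $W_i=\sqrt n(\hat\lambda_i1_{G_i}-\bar Y_i)$ are i.i.d. with mean $\sqrt n\,b_n$, and $W_1=o_p(1)$ by Owen's expansion.

By (1), $\|W_1\|^2\le Cn\|\bar Y_1\|^2$. The variables $n\|\bar Y_1\|^2$ have mean $d$ and converge weakly to $\chi_d^2$, so they are uniformly integrable. Therefore
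$$
\mathrm E\Big\|K^{-1/2}\sum_i(W_i-\mathrm EW_i)\Big\|^2\le\mathrm E\|W_1\|^2\to0.
$$
With $Z_N=\sqrt N\bar Y$, this says that
$$
\sqrt N\bar\lambda=Z_N+\sqrt Nb_n+o_p(1).\tag{13}
$$
Since $\sqrt N\hat\lambda^*=Z_N+o_p(1)$, the first assertion follows.

Let $Q_N(t)=-2Ng(t/\sqrt N)$. Taylor's formula, the law of large numbers and $\max_{i,j}\|Y_{i,j}\|=o_p(\sqrt N)$ give
$$
Q_N(t)=\|Z_N\|^2-\|t-Z_N\|^2+o_p(1),\tag{14}
$$
uniformly on bounded sets. Substituting (13) proves (a).

For (b), fix $\epsilon>0$. By (14), there is an $A$ such that $\sup_{\|t\|=A}Q_N(t)\le-1$ with probability at least $1-\epsilon$ for large $n$. On this event, concavity and $Q_N(0)=0$ give $Q_N(t)\le-\|t\|/A$ for all $\|t\|\ge A$. By (13), $\|\sqrt N\bar\lambda\|\xrightarrow{p}\infty$, which proves (b).

These arguments apply along any subsequence. If $N\|b_n\|^2\not\to0$, then some subsequence has a limit in $(0,\infty]$, and the chi-squared limit fails along it. ∎

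### A.4 Proof of Theorem 3

Put
$$
\Lambda_n=\sqrt n\rho_n=n\mathrm E\min(\|\xi\|,\|\xi\|^5).
$$
Dominated convergence gives $\Lambda_n\to0$. Monotone convergence gives $n^{3/2}\Lambda_n\uparrow\mathrm E\|Y\|^5$.

Fix $\epsilon\in(0,1/2)$, and call an observation *large* if $\|\xi\|>\epsilon$. Write $L$ for this event, and set $\pi_n=n\Pr(L)$ and $\tau_n=n\mathrm E(\|\xi\|1_L)$. Then
$$
\epsilon\pi_n\le\tau_n\le\epsilon^{-4}\Lambda_n.
$$
We split $\sqrt nb_n=\mathrm E(u1_{G_1})$ according to the number of large observations.

*At least two large observations.* On $G_1$, we have $\gamma\|u\|\le\|\xi_1\|+\|\xi_2\|+\|\sum_{j>2}\xi_j\|$. Independence and a union bound over pairs show that the contribution is $O(\pi_n\tau_n+\pi_n^2)=o(\Lambda_n)$.

*Exactly one large observation.* Apply Lemma 8, with $E_n$ the event that none of the first $n-1$ observations is large. By exchangeability, the contribution is
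$$
n\mathrm E\big[\xi\{1-h(\|\xi\|)\}1_L\big]+o(\Lambda_n).\tag{15}
$$

*No large observation.* This event has probability $1-O(\pi_n)$. Conditionally on it, the observations are i.i.d. with second-moment matrix $V_n=\mathrm E(YY^\top\mid L^c)\to I_d$.

Let $Y^\circ$ have the law of $V_n^{-1/2}Y$ given $L^c$, and let $R^\circ$ be its matrix (2). The multiplier of the transformed sample is $V_n^{1/2}\hat\lambda$. For large $n$, Lemma 7 applies with $G=G_1$, $\Gamma=2/\gamma$ and
$$
a=-n\mathrm E(\xi1_L)+o(\Lambda_n),\qquad\delta^4\le C\epsilon\Lambda_n.
$$
The formula for $a$ uses $\mathrm EY=0$. The conditional probability of $G_1^c$ is exponentially small.

Write $\omega_k=\mathrm E\|Y^\circ\|^k$. Expanding (2) gives
$$
\big\|\mathrm E\{(R^\circ)^2Y^\circ\}-\mathrm E(\|Y^\circ\|^4Y^\circ)\big\|\le C(\omega_3\omega_4+\omega_3^3).\tag{16}
$$
By Hölder's inequality, the right side is at most $C\omega_5$. Also, $n^{-3/2}\omega_5\le C\Lambda_n$. All terms supplied by Lemma 7 are thus $O(\Lambda_n)$. Multiplying them by $V_n^{-1/2}$ and by $1-O(\pi_n)$ changes them by $o(\Lambda_n)$.

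Add the three contributions. The term $n\mathrm E(\xi1_L)$ in (15) cancels against $a$, leaving
$$
\sqrt nb_n=-n\mathrm E\{\xi h(\|\xi\|)1_L\}-n^{-3/2}\mathrm E\{(R^\circ)^2Y^\circ\}+e_n,\tag{17}
$$
where $\limsup_n\|e_n\|/\Lambda_n\le C\epsilon$ and $C$ does not depend on $\epsilon$.

(a) Suppose that $\mathrm E\|Y\|^5<\infty$. Then $\Lambda_n=O(n^{-3/2})$. The first term of (17) has norm at most
$$
\tau_n\le\epsilon^{-4}n^{-3/2}\mathrm E(\|Y\|^51_L)=o(n^{-3/2}).
$$
The moments of $Y^\circ$ up to order five converge to those of $Y$, so $\mathrm E\{(R^\circ)^2Y^\circ\}\to\mathrm E(R^2Y)$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ proves (a).

(b) Suppose that $\mathrm E\|Y\|^5=\infty$. Then $\omega_5\to\infty$, while the variables $\|Y^\circ\|^2$ are uniformly integrable. For $k=3,4$ and any $A>0$, Hölder's inequality gives
$$
\omega_k\le A^k+\big(\mathrm E[\|Y^\circ\|^21\{\|Y^\circ\|>A\}]\big)^{(5-k)/3}\,\omega_5^{(k-2)/3}.
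$$
Hence $\omega_k=o(\omega_5^{(k-2)/3})$, and the right side of (16) is $o(\omega_5)$. Since $V_n\to I_d$, it follows that
$$
n^{-3/2}\mathrm E\{(R^\circ)^2Y^\circ\}=n\mathrm E(\xi\|\xi\|^41_{L^c})+o(\Lambda_n).
$$
Replacing $\|\xi\|^4$ here by $h(\|\xi\|)$ costs at most $\Lambda_n\sup_{0<s\le\epsilon}|h(s)/s^4-1|$. Substitute in (17), and let $n\to\infty$ and then $\epsilon\downarrow0$. By Lemma 6,
$$
\sqrt nb_n=-n\mathrm E\{\xi h(\|\xi\|)\}+o(\Lambda_n),
$$
which is (b).

The bound $\|b_n\|=O(\rho_n)$ follows from $n^2\rho_n\to\mathrm E\|Y\|^5>0$ in case (a), and from $h(s)\le C\min(1,s^4)$ in case (b). ∎

### A.5 Proof of Theorem 4

In each case, we evaluate $N\|b_n\|^2$ and apply Theorem 2.

(a) Theorem 3(a) gives $N\|b_n\|^2=Kn^{-3}\{\|b\|^2+o(1)\}$.

(b) By dominated convergence,
$$
n^{\beta/2-1}\Lambda_n=\mathrm E\big[\|Y\|^\beta\min(\|\xi\|^{1-\beta},\|\xi\|^{5-\beta})\big]\to0.
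$$
Hence $N\|b_n\|^2=O(K\Lambda_n^2)=o(Kn^{2-\beta})=o(1)$.

(c) Choose strictly increasing $n_k\ge4^k$ with $K_{n_k}\ge k^6n_k^{\beta-2}$. Let $W$ equal $\sqrt{n_k}$ with probability $k^{-2}n_k^{-\beta/2}$ for each $k\ge1$, and zero otherwise. Then $\mathrm EW^\beta<\infty$ and $\mathrm EW^5=\infty$. Let the first coordinate $Y^{(1)}$ of $Y$ be the standardized $W$, and let the other coordinates be independent random signs.

There is an $A$ such that $Y^{(1)}\ge\|Y\|/2$ whenever $\|Y\|>A$. By Lemma 6,
$$
\mathrm E\{Y^{(1)}h(\|Y\|/\sqrt n)\}\ge c\rho_n-Cn^{-2}.
$$
Since $n^2\rho_n\to\infty$, Theorem 3(b) gives $\|b_n\|\ge c\rho_n/2$ for large $n$. The atom at $\sqrt{n_k}$ gives $\Lambda_{n_k}\ge c'k^{-2}n_k^{1-\beta/2}$. Along $n_k$, we therefore have $N\|b_n\|^2\ge c''k^2\to\infty$.

(d) Here $\mathrm E|Y|^5=\infty$. The function $\psi(s)=sh(s)$ is increasing and comparable to $\min(s,s^5)$. Also, $n^{\alpha/2}\Pr(\pm Y>s\sqrt n)\le Cs^{-\alpha}$ for all $s>0$. Dominated convergence gives
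$$
n^{\alpha/2}\mathrm E\psi(Y_\pm/\sqrt n)=\int_0^\infty n^{\alpha/2}\Pr(\pm Y>s\sqrt n)\,d\psi(s)\to c_\pm\int_0^\infty s^{-\alpha}\,d\psi(s)=c_\pm I_\alpha.
$$
The integral is finite because $1<\alpha<5$. It also follows that $\rho_n=O(n^{(1-\alpha)/2})$. Theorem 3(b) now yields
$$
b_n=-\{(c_+-c_-)I_\alpha+o(1)\}\,n^{(1-\alpha)/2}.
$$
Thus $Nb_n^2=Kn^{2-\alpha}\{(c_+-c_-)^2I_\alpha^2+o(1)\}$. ∎

### A.6 Proof of Theorem 5

Work on $\bigcap_iG_i$, whose probability tends to one. Since $\nabla g(0)-\nabla g_i(0)=\bar Y_i-\bar Y$, Lemma 1(b) applies with $v=\bar Y$. It gives $\|\tilde\lambda_i\|\le\|\bar Y\|/\gamma$ for all $i$. Hence
$$
\epsilon_N:=\max_{i,j}|\tilde\lambda_i^\top Y_{i,j}|\le\gamma^{-1}\|\bar Y\|\max_{i,j}\|Y_{i,j}\|=o_p(1).
$$
Let $S_i=n^{-1}\sum_jY_{i,j}Y_{i,j}^\top$. When $\epsilon_N\le1/2$, equation (1) gives
$$
\|\tilde\lambda_i-\bar Y\|\le\gamma^{-1}\|\bar Y\|\big(\|S_i-I_d\|+2\epsilon_N\operatorname{tr}S_i\big).
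$$
The average of $\|S_i-I_d\|$ over $i$ has mean $\mathrm E\|S_1-I_d\|$, which tends to zero by the $L^1$ law of large numbers. The average of $\operatorname{tr}S_i$ has mean $d$. Therefore $\tilde\lambda=\bar Y+o_p(N^{-1/2})$. Both assertions now follow from Owen's expansions and (14). ∎
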